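# Augmenting the Noeven Fragment of Abstract Argumentation in Single-Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider argumentation frameworks with $n$ arguments in which all directed cycles of even length can be destroyed by deleting $k$ arguments. We show that credulous and skeptical acceptance under the admissible, complete, preferred, semi-stable and stable semantics can be decided deterministically in time $2^{O(k)}n^{O(1)}$. All complete extensions can be listed within the same bound. Neither the $k$ arguments nor the number $k$ has to be supplied.

Ordyniak and Szeider obtained the bound $n^{O(k)}$ for this parameter. Later work in structural digraph theory implies fixed-parameter tractability, with an unspecified computable dependence on $k$. Our algorithm does not compute a smallest backdoor. It computes a backdoor of size $O(k^2)$ that is arranged in $O(k)$ levels and can be evaluated in single-exponential time.

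## 1 Introduction

In the abstract argumentation of Dung [1995], a debate is a directed graph whose vertices are arguments and whose arcs are attacks. The basic reasoning tasks ask whether an argument lies in some extension, or in all of them. These tasks are intractable in general. They are easy for acyclic frameworks and, more generally, for *noeven* frameworks, which have no directed cycle of even length [Dunne and Bench-Capon, 2001].

Ordyniak and Szeider [2011] extended these fragments by means of *backdoors*, that is, sets of arguments whose deletion leads into the fragment (see also the journal version [Dvořák et al., 2012]). They showed that a given backdoor of size $k$ to either fragment can be evaluated in time $3^kn^{O(1)}$. The difficulty is to find one. They obtained fixed-parameter tractability for the distance to the acyclic fragment, but only the bound $n^{O(k)}$ for the distance to the noeven fragment.

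Two later results improve these bounds when combined with their evaluation procedure.

- Lokshtanov et al. [2021] approximate directed feedback vertex sets within a factor of 2 in time $2^{O(k)}n^{O(1)}$. This gives single-exponential reasoning for the distance to the acyclic fragment.
- Gorsky et al. [2024] find a set of at most $f(k)$ vertices that meets all even directed cycles in time $g(k)n^{O(1)}$, provided that some set of $k$ vertices does. This gives fixed-parameter tractability for the distance to the noeven fragment. The functions $f$ and $g$ arise from a structure theory built on the directed grid theorem, and the theorem asserts only that they are computable.

The second result is the closest earlier work known to us.

### 1.1 Results

We show that reasoning is *single-exponential in the distance to the noeven fragment*, for all five semantics treated by Ordyniak and Szeider. This distance never exceeds the distance to the acyclic fragment. It can be zero while the latter is arbitrarily large, as disjoint directed triangles show.

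For listing complete extensions, the bound $2^{O(k)}$ is optimal up to the constant in the exponent. Our constant is very large, and we make no claim of practical efficiency.

The main ingredient is a lemma that shortens an even cycle whose parts are well connected to each other. We derive it from the structure theorem of Robertson, Seymour and Thomas [1999] for Pfaffian bipartite graphs. The algorithm also uses four established techniques: iterative compression [Reed et al., 2004], iterative reweighting [Clarkson, 1995; Brönnimann and Goodrich, 1995], region growing [Leighton and Rao, 1999], and the exchange of separators familiar from directed treewidth [Johnson et al., 2001].

## 2 Preliminaries

An *argumentation framework* (AF) is a finite digraph $F=(X,A)$. We put $n=|X|$ and say that $x$ *attacks* $y$ if $(x,y)\in A$. A set $E\subseteq X$ *defends* $x$ if every attacker of $x$ is attacked from $E$. We write $E^+$ for $E$ together with the arguments it attacks. A set $E$ without internal attacks is

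- *admissible* (adm) if it defends all its members;
- *complete* (com) if it is admissible and contains all arguments it defends;
- *preferred* (prf) if it is a maximal admissible set;
- *semi-stable* (sem) if it is admissible and $E^+$ is maximal among admissible sets;
- *stable* (stb) if $E^+=X$.

The problems $\mathrm{CA}_\sigma$ and $\mathrm{SA}_\sigma$ ask whether a given argument belongs to some, respectively every, extension under the semantics $\sigma$.

A *labeling* assigns the labels IN, OUT and UND to arguments. An argument is *legal* if it is IN exactly when all its attackers are OUT, and OUT exactly when some attacker is IN. Taking the arguments labeled IN gives a bijection from the labelings of $X$ in which all arguments are legal to the complete extensions [Modgil and Caminada, 2009].

Paths and cycles in digraphs are directed and have no repeated vertices. "Disjoint" means vertex-disjoint. An even cycle can be found in polynomial time if one exists [Robertson et al., 1999; McCuaig, 2004].

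### 2.1 Backdoors

A *backdoor* of a digraph $D$ is a vertex set that meets all even cycles. We write $\tau(D)=\mathrm{dist}_{\mathrm{Noeven}}(D)$ for the smallest size of a backdoor.

A *ranking of depth $d$* is a map $\mathrm{rk}:V(D)\to\{0,\dots,d\}$ with the following properties, where $D_{\le i}$ is induced by the vertices of rank at most $i$:

1. $D_{\le0}$ is noeven.
2. For $i\ge1$, no strong component of $D_{\le i}$ contains two vertices of rank $i$.

This notion is modeled on cycle rank [Eggan, 1963]. The vertices of positive rank form a backdoor.

Rankings restrict to induced subgraphs. Rankings of the strong components of $D$ combine into a ranking of $D$. A ranking of $D-Z$ of depth $d$ extends to a ranking of $D$ of depth $d+|Z|$, by giving the vertices of $Z$ distinct new ranks.

**Example 1.** Let $F$ consist of $k$ disjoint pairs of mutually attacking arguments. Then $\tau(F)=k$, and $F$ has $3^k$ complete extensions. Giving rank 1 to one argument of each pair yields a ranking of depth 1. ∎

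### 2.2 Weights

A *weight function* $w$ assigns nonnegative numbers to vertices. The weight of a walk is the sum over all its vertex occurrences, including both ends. Let $d(x,y)$ be the least weight of a path from $x$ to $y$, or $\infty$ if there is none. Put
$$B^+(r,\rho)=\{v: d(r,v)\le\rho\},\qquad B^-(r,\rho)=\{v:d(v,r)\le\rho\}.$$

Neighbors of a set are understood to lie outside it. A vertex $v$ is an out-neighbor of $B^+(r,\rho)$ only if $d(r,v)-w(v)\le\rho<d(r,v)$. Averaging over $\rho$ gives the following fact, and its analogue for $B^-$ and in-neighbors.

**(R)** Let $0\le\alpha<\beta$, and let $Y$ contain the out-neighbors of $B^+(r,\rho)$ for all $\rho\in[\alpha,\beta]$. Then one of these balls has at most $w(Y)/(\beta-\alpha)$ out-neighbors.

## 3 Tractability Results

Our main result is the following.

**Theorem 1.** *There is a deterministic algorithm that, given only an AF $F$, lists its complete, preferred, semi-stable and stable extensions in time $2^{O(k)}n^{O(1)}$, where $k=\mathrm{dist}_{\mathrm{Noeven}}(F)$. The problems $\mathrm{CA}_\sigma$ and $\mathrm{SA}_\sigma$ can be solved within the same bound for $\sigma\in\{\mathrm{adm},\mathrm{com},\mathrm{prf},\mathrm{sem},\mathrm{stb}\}$.*

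It follows from a detection result and an evaluation result.

**Theorem 2.** *Given a digraph $D$ on $n$ vertices, we can compute in deterministic time $2^{O(k)}n^{O(1)}$ a ranking of depth $O(k)$ with $O(k^2)$ vertices of positive rank, where $k=\tau(D)$.*

**Theorem 3.** *Given an AF $F$ and a ranking of depth $d$, we can list the at most $3^{\tau(F)}$ complete extensions of $F$ in time $3^{d+\tau(F)}n^{O(1)}$.*

We prove these theorems in this section, using two graph-theoretic lemmas whose proofs occupy Section 4.

### 3.1 Backdoor Detection

Loops affect neither even cycles nor strong components, so we discard them during detection.

**Lemma 1.** *There are constants $\delta\in(0,1)$ and $c_1$ such that for every digraph $D$, weight function $w$ and probability measure $\nu$ on $V(D)$, one of the following holds.*

*(a) Some vertex $r$ satisfies $\nu(B^+(r,1)\cap B^-(r,1))>1/2$.*

*(b) There is a set $S$ with $|S|\le\tau(D)+c_1w(V(D))$ such that every strong component of $D-S$ has measure at most $1-\delta$.*

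**Lemma 2.** *There is an integer $L\ge2$ with the following property. Let $C$ be an even cycle of a digraph $D$, partitioned into $L$ consecutive subpaths, called* atoms. *Let $\mu$ be a rational probability measure on $V(C)$ that gives each atom measure at most $2/L$. Let $U\subseteq V(D)$ be such that $D[U]$ contains $L$ disjoint paths from any atom to any other atom. Then we can find in polynomial time an even cycle $C'$ in $D[V(C)\cup U]$ with $\mu(V(C')\setminus U)\le1/2$.*

The two lemmas yield the following separation procedure.

**Proposition 1.** *There is an integer $c$ with the following property. Given a digraph $D$, an integer $\ell\ge1$ and a set $W$ of $c\ell$ vertices, we can in time $2^{O(\ell)}n^{O(1)}$ either conclude correctly that $\tau(D)>\ell$, or find a set $S$ with $|S|<|W|$ such that every strong component of $D-S$ containing an even cycle misses more than $|S|$ vertices of $W$.*

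*Proof.* Put $V=V(D)$ and $\varepsilon=1/(20L^3)$, and choose
$$c>\max\{48/\varepsilon,\ 3(1+12c_1/\varepsilon)/\delta\}.$$

*Step 1: splitting $W$.* For all disjoint $W_1,W_2\subseteq W$ we compute a smallest set $S$ meeting all paths from $W_1$ to $W_2$. If $|S|<\min\{|W_1|,|W_2|\}$, we return $S$. This is correct because no strong component of $D-S$ meets both sets. The step takes time $3^{c\ell}n^{O(1)}$.

Suppose that nothing is returned. We claim:

$(*)$ If $\tau(D)\le\ell$, then for every weight function $u$ with $u(V)\le3\ell$ there is a vertex $r$ such that $B^+(r,\varepsilon/4)\cap B^-(r,\varepsilon/4)$ contains more than half of $W$.

Otherwise, apply Lemma 1 to $4u/\varepsilon$ and the uniform measure on $W$. We obtain a set $S$ with $|S|<\delta|W|/3$ such that every strong component of $D-S$ contains at most $(1-\delta)|W|$ vertices of $W$. In a topological order of these components, take the shortest prefix with at least $\delta|W|/3$ vertices of $W$. The remaining components contain more than $\delta|W|/3$ vertices of $W$, and in $D-S$ they cannot reach the prefix. Hence Step 1 would have returned a set. This proves $(*)$.

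*Step 2: processing a weight function.* Given $w$ with $w(V)=2\ell$, we show how to obtain in polynomial time either an outcome of the proposition or an even cycle of $w$-weight at most 1.

For a weight function $u$ and a vertex $r$, let $\Theta_u(r)$ consist of the vertices on walks from $r$ to $r$ of $u$-weight at most $\varepsilon$. Let $\Omega_u$ be the union of those sets $\Theta_u(r)$ that contain more than half of $W$. Any two of these sets intersect, so all $u$-distances within $D[\Omega_u]$ are at most $4\varepsilon$. Each vertex of $\Omega_u$ has $u$-weight at most $\varepsilon$, and increasing $u$ can only shrink $\Omega_u$.

We start with $u=w$. We will only increase $u$, and we will maintain $u(V)\le3\ell$.

Suppose first that $D[\Omega_u]$ is noeven. If there is no vertex $r$ as in $(*)$, we report $\tau(D)>\ell$. Otherwise (R) provides $\rho,\rho'\in[\varepsilon/4,\varepsilon/2]$ such that the out-neighbors of $B^+(r,\rho)$ and the in-neighbors of $B^-(r,\rho')$ form a set $S$ with
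$$|S|\le24\ell/\varepsilon<|W|/2.$$
The intersection $Y$ of these two balls contains more than half of $W$, so $Y\subseteq\Theta_u(r)\subseteq\Omega_u$. A strong component of $D-S$ that meets $Y$ is contained in $Y$ and is therefore noeven. Thus we can return $S$.

Suppose now that $D[\Omega_u]$ has an even cycle $C$. If $w(C)\le1$, we are done. Otherwise we partition $C$ into $L$ atoms, each of $w$-weight between $w(C)/(2L)$ and $2w(C)/L$. This is possible because its vertices weigh at most $\varepsilon$.

For each ordered pair of distinct atoms, let $P$ range over the paths in $D[\Omega_u]$ from the first to the second. Consider the dual linear programs
$$\max\Big\{\sum_Px_P(5\varepsilon-u(P)) : x\ge0,\ \sum_{P\ni v}x_P\le1\text{ for all }v\Big\},$$
$$\min\{y(V): y\ge0,\ (u+y)(P)\ge5\varepsilon\text{ for all }P\}.$$
The first is a minimum-cost flow problem with unit vertex capacities. Its optimum is attained by disjoint paths of positive profit. Hence we obtain in polynomial time either $L$ disjoint paths of $u$-weight at most $5\varepsilon$ each, or a feasible $y$ with $y(V)\le5\varepsilon L$. There are two cases.

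- Every pair yields paths. Their union $U$ has $w(U)\le5\varepsilon L^3=1/4$. Lemma 2, with $\mu=w/w(C)$, gives an even cycle $C'$ in $D[\Omega_u]$ with
 $$w(C')\le w(C)/2+1/4\le 3w(C)/4.$$
 We continue with $C'$. For fixed $u$ this happens $O(\log(2\ell))$ times.
- Some pair yields $y$. Then $\Omega_{u+y}$ cannot meet both atoms, since its internal distances are at most $4\varepsilon$. We replace $u$ by $u+y$ and begin again. This decreases $w(\Omega_u)$ by at least $1/(2L)$, so it happens at most $4\ell L$ times. The total weight added is at most $20\varepsilon L^2\ell\le\ell$, as required.

*Step 3: choosing the weights.* Start with $\pi(v)=1$ for all $v$. Run Step 2 with $w=2\ell\pi/\pi(V)$. Whenever it returns an even cycle, double $\pi$ on that cycle and repeat.

Each doubling multiplies $\pi(V)$ by at most $1+1/(2\ell)$. If $\tau(D)\le\ell$, then after $i$ doublings some vertex of a smallest backdoor has been doubled at least $i/\ell$ times. Hence $2^{i/\ell}\le ne^{i/(2\ell)}$, which implies $i\le6\ell\ln n$. If this bound is exceeded, we report $\tau(D)>\ell$.

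Throughout, $\pi(V)$ is polynomially bounded. By integrality of the dual flow problem, all weights in Step 2 can be taken to be multiples of $\varepsilon/\pi(V)$. So Steps 2 and 3 take polynomial time. ∎

*Proof of Theorem 2.* We define a procedure $\mathrm{Rank}(D,\ell,B)$, where $B$ is a backdoor of $D$. It returns a ranking of depth $2c\ell$ or fails, and it fails only if $\tau(D)>\ell$. For $\ell=0$ it tests whether $D$ is noeven.

For $\ell\ge1$ it maintains a set $Z$ and a ranking of $D-Z$ of depth $c\ell$. Initially $Z=B$ and all ranks are zero. While $|Z|>c\ell$, it performs the following steps.

1. Apply Proposition 1 to some $W\subseteq Z$ of size $c\ell$, and fail if no set $S$ is returned.
2. Determine the strong components of $D-S$ that contain even cycles. Fail if there are more than $\ell$.
3. Call $\mathrm{Rank}(D[Y],\lfloor\ell/2\rfloor,B\cap Y)$ for each such component $Y$. If two calls fail, then $\tau(D)\ge2(\lfloor\ell/2\rfloor+1)>\ell$, so fail.
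4. Let $Y^*$ be the component whose call failed, or $\emptyset$ if there is none. Replace $Z$ by $S\cup(Z\cap Y^*)$. Keep the old ranks on the remainder of $Y^*$. Use the returned rankings on the other components from Step 2, and rank zero elsewhere.

Step 4 combines rankings on distinct strong components of $D-S$, each of depth $c\ell$. It therefore preserves the invariant. By Proposition 1 it strictly decreases $|Z|$. When $|Z|\le c\ell$, we give the vertices of $Z$ distinct new ranks and return.

Each call makes at most $\ell|B|$ recursive calls, and $\ell$ is halved at each level. If $\ell\le k$ and $|B|=O(k^2)$, there are $2^{O(\log^2(k+2))}$ calls in total. The running time is then $2^{O(k)}n^{O(1)}$.

Next we show how to keep $B$ small. Suppose that a strong component $Y$ of some $D_{\le i}$ is noeven. We may reset all ranks in $Y$ to zero. The result is a ranking, because each strongly connected subgraph of $D_{\le i}$ lies inside $Y$ or is disjoint from it. After doing this exhaustively, the vertices of each rank $i\ge1$ lie in distinct strong components of $D_{\le i}$, all of which contain even cycles. So each positive rank occurs at most $\tau(D)$ times.

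We now try $\ell=0,1,2,\dots$. For each value we insert the vertices of $D$ one at a time. After each insertion we call $\mathrm{Rank}$ on the current induced subgraph and reset ranks as above. The backdoor supplied to the call consists of the new vertex and the vertices that previously had positive rank. Its size is at most $2c\ell k+1$. If a call fails, we move to the next value of $\ell$. No call fails for $\ell=k$, and the theorem follows. ∎

### 3.2 Backdoor Evaluation

Let $Y\subseteq X$, and let $\lambda$ label the attackers of $Y$ that lie outside $Y$. We write $\mathrm{Sol}(Y,\lambda)$ for the set of labelings of $Y$ that, together with $\lambda$, make all arguments of $Y$ legal. The next lemma adapts arguments of Dunne and Bench-Capon [2001] and Ordyniak and Szeider [2011] to this notation.

**Lemma 3.** *If $F[Y]$ is noeven, then $\mathrm{Sol}(Y,\lambda)$ has exactly one element, which can be computed in polynomial time. In general, $|\mathrm{Sol}(Y,\lambda)|\le3^{\tau(F[Y])}$.*

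*Proof.* As long as possible, label an unlabeled argument of $Y$ with IN if all its attackers are OUT, and with OUT if some attacker is IN. Label the rest UND. This gives a solution $\lambda_0$. By induction, every solution agrees with $\lambda_0$ on the arguments that $\lambda_0$ labels IN or OUT.

Let $\lambda_1$ be another solution, and let $Y'\ne\emptyset$ be the set on which the two differ. Then $\lambda_0$ labels all of $Y'$ with UND. If $x\in Y'$ is IN under $\lambda_1$, it has an attacker that is OUT under $\lambda_1$ but not under $\lambda_0$. If it is OUT under $\lambda_1$, it has an attacker that is IN under $\lambda_1$ but not under $\lambda_0$. So each member of $Y'$ has an attacker in $Y'$ with the opposite label under $\lambda_1$. Following attackers produces an even cycle.

This proves the first statement. For the second, fix the labels on a smallest backdoor of $F[Y]$ and apply the first. ∎

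*Proof of Theorem 3.* We compute $\mathrm{Sol}(Y,\lambda)$ recursively, starting with $Y=X$.

- If $F[Y]$ is noeven, we use Lemma 3.
- Otherwise, if $F[Y]$ is strongly connected, its largest rank is positive and belongs to a unique argument $x$. We recurse on $Y\setminus\{x\}$ for each of the three labels of $x$, and keep the results in which $x$ is legal.
- Otherwise, let $Y_1,\dots,Y_p$ be the strong components in topological order. For $i=1,\dots,p$, we extend each solution for $Y_1\cup\dots\cup Y_{i-1}$ by a recursive call on $Y_i$.

Correctness is immediate from the definition of legality. We claim that a call on a nonempty set $Y$ with ranks at most $d$ produces at most $|Y|3^{d+\tau(F[Y])}$ leaves in the recursion tree. This is clear in the first case. In the second it follows by induction, since the largest rank decreases. In the third, Lemma 3 and induction give the bound
$$\sum_i3^{\tau(F[Y_1\cup\dots\cup Y_{i-1}])}\,|Y_i|\,3^{d+\tau(F[Y_i])}\le|Y|\,3^{d+\tau(F[Y])}.$$
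The recursion has depth at most $n$, and no list built by a call is longer than the number of leaves below it. The time bound follows. ∎

*Proof of Theorem 1.* Theorems 2 and 3 list the at most $3^k$ complete extensions in time $2^{O(k)}n^{O(1)}$. Among these, the preferred extensions are the maximal ones, the semi-stable extensions are those with maximal $E^+$, and the stable extensions are those with $E^+=X$. Pairwise comparisons identify them in time $9^kn^{O(1)}$, and acceptance can be read off the lists.

Every admissible set lies in a complete extension, so $\mathrm{CA}_{\mathrm{adm}}=\mathrm{CA}_{\mathrm{com}}$. The problem $\mathrm{SA}_{\mathrm{adm}}$ is trivial because $\emptyset$ is admissible. ∎

## 4 Structural Results

### 4.1 Centers and Separators

Lemma 1 is an auxiliary flow-cut statement, in the spirit of the theorem of Klein, Plotkin and Rao [1993] on undirected minor-free graphs. We derive it from the fact that paths in noeven digraphs must cross.

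**Lemma 4.** *There is an integer $q\ge12$ with the following property. Let $x_1,\dots,x_q$ be vertices, not necessarily distinct, of a noeven digraph. For $i\ne j$ let $P_{ij}$ be a path from $x_i$ to $x_j$. Then $P_{ij}$ meets $P_{i'j'}$ for some four distinct indices $i,j,i',j'$.*

*Proof.* Suppose not. For distinct indices $a,b,c$, let $z_{abc}$ be the first vertex of $P_{ab}$ on $P_{bc}$. For distinct $a,b,c,d,e$, fix a path $Q_{abcde}$ from $z_{abc}$ to $z_{cde}$ within the union of the part of $P_{bc}$ starting at $z_{abc}$ and the part of $P_{cd}$ ending at $z_{cde}$. Its ends are distinct, since $P_{ab}$ and $P_{cd}$ are disjoint.

By Ramsey's theorem, for large $q$ there are twelve indices on which the parity of the length of $Q_{abcde}$ depends only on the relative order of $a,b,c,d,e$. Rename them $1,\dots,12$ in increasing order, and arrange them cyclically as
$$1,3,5,7,9,11,2,4,6,8,10,12.$$
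Take the six windows of five consecutive entries that start at odd positions, and concatenate their paths $Q$.

Nonconsecutive paths are disjoint by assumption. Consecutive paths $Q_{abcde}$ and $Q_{cdefg}$ can meet only where the chosen part of $P_{cd}$ meets $P_{de}$, that is, in $z_{cde}$. So the concatenation is a cycle. Opposite windows have the same relative order, so the cycle is even, a contradiction. ∎

*Proof of Lemma 1.* Put $\delta=1/(16q^2)$. Say that a weight function *spreads* an induced subgraph $D'$ if
$$\mathbb E\,\min\{1,d_{D'}(a,b)\}\ge8\delta.$$
Here $a,b$ are independent samples from $\nu$, and the distance is infinite if one of them lies outside $D'$.

If (a) fails, the expectation for $w$ and $D$ is at least $1/4$. Hence $w$ spreads the noeven graph obtained by deleting a smallest backdoor. We prove the following claim.

*Claim.* Let $D'$ be a noeven induced subgraph that is spread by a weight function $w$ of total weight at most $K$, where $K>0$. Then there are a set $S'$ of size $O(K)$ and an induced subgraph $D''$ of $D'-S'$ such that

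- $D''$ is spread by a weight function of total weight at most $K/2$;
- every strong component of $D'-S'$ lies in $D''$ or has measure at most $1-\delta$.

The claim implies (b). Apply it repeatedly until $K<\delta$. The sizes of the deleted sets sum to $O(w(V(D)))$. In the last graph, a strong component of measure greater than $1-\delta$ would make the expectation at most $K+2\delta<8\delta$.

To prove the claim, fix a constant $\Lambda>180q^4/\delta^3$ and put $\mathrm{vol}(Y)=w(Y)+K\nu(Y)$. First move all vertices of weight greater than $\delta/8$ into $S'$ and delete them. Then repeat the following as long as possible. Find a nonempty set $Y$ with $\nu(Y)\le1-\delta$ whose out-neighborhood or in-neighborhood in the current graph has size at most $\Lambda\,\mathrm{vol}(Y)$. Add this neighborhood to $S'$, and delete it together with $Y$.

Let $D''$ be the remaining graph. Then $|S'|\le(8/\delta+2\Lambda)K$, and each strong component of $D'-S'$ lies in $D''$ or in one of the sets $Y$. From now on, balls and neighborhoods refer to $D''$.

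Since $w$ spreads $D''$, for each vertex $r$ one of $B^+(r,2\delta)$ and $B^-(r,2\delta)$ has measure at most $1-\delta$. Otherwise the expectation would be at most $6\delta$. Accordingly, assign to $r$ the type $+$ or $-$.

Suppose that $r$ has type $+$. By (R) on $[\delta,2\delta]$ and the stopping condition,
$$\mathrm{vol}(B^+(r,\delta))\le K/(\delta\Lambda).$$
For $\rho\in[\delta/4,\delta/2]$, all out-neighbors of $B^+(r,\rho)$ lie in $B^+(r,\delta)$. A second application of (R) therefore gives a set $Y_r\supseteq B^+(r,\delta/4)$ with $\nu(Y_r)\le1/(\delta\Lambda)$ and at most $4K/(\delta^2\Lambda)$ out-neighbors. Define $Y_r$ symmetrically for type $-$.

Assume that no weight function $w'$ of total weight at most $K/2$ spreads $D''$. A *routing* assigns to every pair $(a,b)$ either a path in $D''$ from $a$ to $b$, at the cost of its $w'$-weight, or no path, at cost 1. By the minimax theorem, some distribution on routings has expected cost below $8\delta$ for all such $w'$.

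Let $P$ be the resulting random path for a random pair, taken to be empty if no path is assigned. Choosing $w'=0$, and then concentrating $w'$ on one vertex $v$, gives
$$\Pr[P=\emptyset]<8\delta,\qquad\Pr[v\in P]\le16\delta/K\le1/K.$$
In particular $\mathbb E\,w(P)\le1$.

Sample $x_1,\dots,x_q$ independently from $\nu$, and route all ordered pairs independently. With probability at least $1-8\delta q^2=1/2$, all paths exist. By Lemma 4 and the union bound, two independent copies $P,P'$ intersect with probability at least $1/(2q^4)$.

On the other hand, a path that meets $Y_r$ with $r$ of type $+$ ends in $Y_r$ or uses an out-neighbor of $Y_r$. The symmetric statement holds for type $-$. Thus $P'$ meets any fixed $Y_r$ with probability at most $5/(\delta^2\Lambda)$.

Partition $P$ into at most $1+8w(P)/\delta$ subpaths of weight at most $\delta/4$. Each subpath is covered by at most two sets $Y_r$. Its maximal initial part consisting of vertices of type $-$ is covered from the last vertex of that part, and the rest is covered from the next vertex. Hence $P$ and $P'$ intersect with probability at most
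$$2(1+8/\delta)\cdot\frac5{\delta^2\Lambda}\le\frac{90}{\delta^3\Lambda}<\frac1{2q^4},$$
a contradiction. ∎

### 4.2 Even Cycles and Perfect Matchings

In this subsection, graphs are bipartite, with black and white vertices, and may have parallel edges.

Given edge signs $\sigma(e)\in\{\pm1\}$, a cycle $Q$ with $2j$ edges is *good* if
$$\chi(Q):=(-1)^{j-1}\prod_{e\in Q}\sigma(e)$$
equals 1. The sign of a perfect matching is the sign of its term in the determinant of the signed biadjacency matrix. Exchanging along an alternating cycle $Q$ multiplies this sign by $\chi(Q)$. A signing is *consistent* if all perfect matchings have the same sign. A graph is *Pfaffian* if it has a consistent signing; this is equivalent to having a Pfaffian orientation.

For a matching $N$ of $G$, let $D(G,N)$ be the digraph on $N$ that has an arc $e\to e'$ for each edge outside $N$ joining the black end of $e$ to the white end of $e'$. Its cycles correspond to the $N$-alternating cycles. For $K\subseteq N$ we write $V(K)$ for the set of ends. The following is immediate for $Z\subseteq N$.

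**(O)** Suppose that no edge of $N\setminus Z$ leaves a vertex set $Y$, and that the edges of $G[V(N\setminus Z)]$ leaving $Y$ all have their end in $Y$ in the same color class. Then every strong component of $D(G,N)-Z$ lies inside $Y$ or outside $Y$.

A connected graph is *matching covered* if every edge lies in a perfect matching. A cut of such a graph is *tight* if every perfect matching has exactly one edge in it. A *brace* is a matching covered graph in which every tight cut has a side consisting of one vertex. We use the following known facts. For (M1)–(M3) see [Lovász and Plummer, 1986; Lovász, 1987; Vazirani and Yannakakis, 1989].

**(M1)** If $N$ is perfect, then $G$ is matching covered if and only if $D(G,N)$ is strongly connected. In that case the $N$-alternating cycles span the cycle space of $G$ over $\mathrm{GF}(2)$.

**(M2)** A side $Y$ of a tight cut has one more vertex of one color than of the other, and all cut edges meet $Y$ in that color. Contracting $Y$ gives a matching covered graph whose tight cuts are tight in $G$. It is Pfaffian if $G$ is.

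**(M3)** A graph with equal color classes and at least six vertices is a brace if and only if deleting any two black and two white vertices leaves a graph with a perfect matching.

**(M4)** [Kasteleyn, 1967] Every plane bipartite graph has a signing under which a cycle is good exactly when it encloses an even number of vertices.

**(M5)** [Robertson et al., 1999, Theorem 1.3] A simple brace is Pfaffian if and only if it is the Heawood graph, which has 14 vertices, or arises from planar braces by repeated 4-sums. Here a *4-sum* starts from two graphs that intersect exactly in a 4-cycle $C$, each with further vertices, such that their union minus $V(C)$ has a perfect matching. It is obtained from the union by deleting some, possibly none, of the edges of $C$.

Consider a nonplanar simple Pfaffian brace with more than 14 vertices, and restore the edges deleted in its last 4-sum. By (M3) and (M5), the result is a Pfaffian brace on the same vertices. It has a *separating* 4-cycle, that is, one whose vertex set disconnects it.

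In a consistently signed brace with at least six vertices, all 4-cycles are good, by (M3). Such a brace contains no $K_{2,3}$, since the values of $\chi$ on the three 4-cycles of $K_{2,3}$ multiply to $-1$. Consequently, for any two of its 4-cycles $C$ and $C'$, the graph $C'-V(C)$ is connected or empty.

The next lemma is a version of the standard gluing argument for 4-sums.

**Lemma 5.** *Let $J$ be a Pfaffian brace with at least six vertices, $C$ a 4-cycle of $J$, and $I$ a component of $J-V(C)$. Let $H$ be a consistently signed graph on a subset of $V(J)\setminus V(I)$, with the same colors as in $J$. Suppose that $H$ contains the edges of $C$ with both ends in $H$, and that $C$ is good if it lies in $H$. Add $I$ to $H$, together with all edges of $J$ between $I$ and $H$. Then the signing extends consistently to the resulting graph.*

*Proof.* Take a consistent signing of $J$. Negating all edges at a vertex preserves consistency. Since $C$ is good in $J$, such changes make the signing agree with that of $H$ on the edges of $C$ in $H$. Use this signing for the new edges.

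By (M3), $J-V(C)$ has a perfect matching. Let $M_I$ be its part in $I$. Let $M$ be a perfect matching of the new graph, and let $M'$ consist of its edges meeting $I$. Since $I$ has equal color classes, $M'$ covers a subset $T$ of $V(C)$ with equal color classes. Both $T$ and $V(C)\setminus T$ can be perfectly matched by edges of $C$. Let $M_T$ be such a matching of $T$.

The matchings $M'$ and $M_I\cup M_T$ extend by the same edges to perfect matchings of $J$. So the cycles in their symmetric difference are good. Therefore $M$ has the same sign as $(M\setminus M')\cup M_T\cup M_I$. This is a perfect matching of $H$ together with the fixed matching $M_I$, so its sign does not depend on $M$. ∎

We now show that deleting two vertices from a Pfaffian graph preserves the Pfaffian property, up to a separator of bounded size.

**Lemma 6.** *Let $G$ be matching covered and Pfaffian. Let $N$ be a matching that misses exactly two vertices, with nonnegative weights on its edges summing to at most 1. Then there is $Z\subseteq N$ with $|Z|\le28$ such that $G[V(K)]$ is Pfaffian for every strong component $K$ of $D(G,N)-Z$ of weight greater than $1/2$.*

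*Proof.* Divide the weight of each edge of $N$ equally between its ends. Call a set *heavy* if its weight exceeds $1/2$.

*Reduction to a brace.* As long as there is a tight cut with more than one vertex on both sides, contract a side that is not heavy. By (M2) we reach a Pfaffian brace $J$. Each vertex $x$ of $J$ represents a side $V_x$ of a tight cut of $G$, and $V_x$ is a singleton or is not heavy.

Call $x$ *special* if $V_x$ contains a vertex missed by $N$. The two missed vertices have different colors. Counting colors shows that exactly one edge of $N$ leaves $V_x$ if $x$ is not special, and at most two otherwise. By (O) we have:

$(\dagger)$ If $Z$ contains all edges of $N$ leaving $V_x$, then every heavy strong component of $D(G,N)-Z$ avoids $V_x$.

This settles the case $|V(J)|\le14$. Otherwise, suppress parallel edges and extend $J$ to an edge-maximal simple Pfaffian graph $\hat J$ with the same color classes. By (M3), $\hat J$ is a brace.

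*Reduction to a planar graph.* Choose a minimal set $P\subseteq V(\hat J)$ such that each component $I$ of $\hat J-P$ is not heavy and has all its neighbors on a 4-cycle $C_I$ of $\hat J[P]$. The whole vertex set has this property, so $P$ exists. If $|P|\le14$, apply $(\dagger)$ to all $x\in P$; no heavy component remains. So assume $|P|>14$.

The graph $\hat J[P]$ is Pfaffian, since $\hat J-P$ has a perfect matching. It is also a brace. Indeed, delete two black and two white vertices of $P$, and take a perfect matching of the remainder of $\hat J$. For each $I$, replace the edges meeting $I$ by edges of $C_I$, as in Lemma 5. This verifies (M3).

Suppose that $\hat J[P]$ has a separating 4-cycle $C$. Each $C_I-V(C)$ is connected or empty, so distinct components of $\hat J[P]-V(C)$ lie in distinct components of $\hat J-V(C)$. Let $Y$ be a component of $\hat J-V(C)$ of largest weight, and put $P'=V(C)\cup(P\cap V(Y))$. Then $P'\subsetneq P$.

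The other components of $\hat J-V(C)$ are not heavy and attach to $C$. A component $I$ of $\hat J-P$ within $Y$ either attaches only to $C$ or has $V(C_I)\subseteq P'$. So $P'$ contradicts the minimality of $P$. Hence $\hat J[P]$ has no separating 4-cycle.

If $\hat J[P]$ were nonplanar, the consequence of (M5) noted above would give a Pfaffian brace on $P$ that properly contains it. Attaching all components $I$ by Lemma 5 would contradict the maximality of $\hat J$. So $\hat J[P]$ is planar. In a plane drawing, each of its 4-cycles has all other vertices on one side.

*Choice of $Z$.* Let $T\subseteq V(J)$ consist of the special vertices and the vertices joined to them by edges of $N$. Then $|T|\le6$. Call a component $I$ of $\hat J-P$ *exceptional* if it meets $T$.

Let $Z$ consist of the edges of $N$ leaving $V_x$, where $x$ is special or lies on $C_I$ for an exceptional $I$. Then $|Z|\le4+6\cdot4=28$, and $Z$ contains the edges of $N$ leaving $V_x$ for every $x\in T$.

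Obtain $R$ from $V(J)$ by deleting $T$, the exceptional components, and the vertices joined to exceptional components by edges of $N$. Let $G_R$ be the subgraph of $G$ induced by $\bigcup_{x\in R}V_x$. Then $N$ restricts to a perfect matching of $G_R$ and induces one of $J[R]$.

A heavy strong component $K$ lies in $G_R$. Indeed, by $(\dagger)$ it avoids the sets $V_x$ for $x\in T$ and for $x$ on the cycles $C_I$ of exceptional components. Being connected and heavy, it then avoids the exceptional components too. Since $N$ perfectly matches $G_R-V(K)$, it suffices to show that $G_R$ is Pfaffian.

*A signing of $G_R$.* The set $R$ consists of $R\cap P$ and all nonexceptional components. Hence $|R\cap P|$ is even. By (M4), $\hat J[R\cap P]$ has a consistent signing in which all 4-cycles are good. Lemma 5 extends it to $\hat J[R]$. Thus $J[R]$ is Pfaffian.

For $x\in R$, let $G_x$ arise from $G$ by contracting the complement of $V_x$. It is Pfaffian by (M2). Fix consistent signings of $J[R]$ and all $G_x$. Give each edge of $G_R$ the product of its signs in those of these graphs that contain it.

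By (M2), every perfect matching of $G_R$ has exactly one edge leaving each $V_x$. So an alternating cycle $Q$ crosses each of these cuts twice or not at all. If $Q$ lies within one $V_x$, it is good because it alternates in $G_x$.

Otherwise $Q$ projects to an alternating cycle of length $2j$ in $J[R]$, and to an alternating cycle of length $2j_x$ in $G_x$ for each visited $x$. We have
$$|Q|/2-1=(j-1)+\sum_x(j_x-1).$$
So $\chi(Q)$ is the product of the values of $\chi$ on the projections, which is 1. The signing is consistent. ∎

The next lemma shows that arcs lying on all even cycles can be separated from each other cheaply.

**Lemma 7.** *Let $D$ be a digraph with positive integer arc lengths, possibly with parallel arcs. Let $S$ be a set of arcs such that $D-S$ is strongly connected. Suppose that $D$ has a cycle of even length and that every such cycle contains all of $S$. Let $\mu$ be a probability measure on $S$ with $\mu(s)\le1/320$ for all $s$. Then we can delete at most 32 vertices so that, in each remaining strong component, the arcs of $S$ have measure at most $4/5$.*

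*Proof.* Form a graph $G$ with a black vertex $v^+$, a white vertex $v^-$ and a positive edge $v^+v^-$ for each $v\in V(D)$. These edges form a perfect matching $M$, which we take to be positive. For each arc $uv$ of length $p$, add an edge $u^+v^-$ of sign $(-1)^{p-1}$. Extend $\mu$ by zero to all edges.

Cycles of $D$ correspond to $M$-alternating cycles, and those of odd length correspond to the good ones. Hence every perfect matching that misses an edge of $S$ is positive, and there is a negative perfect matching $N\supseteq S$. In particular, no $N$-alternating cycle through an edge of $S$ is good.

We first find $Z\subseteq N$ with $|Z|\le32$ such that all strong components of $D(G,N)-Z$ have measure at most $1/2$.

Fix $s_0\in S$. The graph $G-s_0$ is Pfaffian, and it is matching covered by (M1). Apply Lemma 6 to $G-s_0$ and $N\setminus\{s_0\}$, and let $Z$ be the resulting set together with $s_0$. We may assume that a strong component $K$ of measure greater than $1/2$ remains.

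Then $H=G[V(K)]$ has a consistent signing $\sigma'$. For a cycle $Q$ of $H$, put $\eta(Q)=\prod_{e\in Q}\sigma(e)\sigma'(e)$, where $\sigma$ is the signing of $G$. If $Q$ alternates with respect to some perfect matching of $H$, then $\chi(Q)=\eta(Q)$, with $\chi$ referring to $\sigma$.

Choose $s\in S\cap K$. Since $K$ is strongly connected and has more than one element, $H$ has a perfect matching $N_0$ avoiding $s$. Let $K_1,\dots,K_p$ be the strong components of $D(H-s,N_0)$ in topological order, and put $Y_i=V(K_1\cup\dots\cup K_i)$.

Each $Y_i$ has equal color classes. All edges of $H$ leaving it, except possibly $s$, have their black end in it. Hence at most one edge of $N\setminus\{s\}$ leaves $Y_i$.

Divide the measure of each edge between its ends, and choose $i$ such that $Y_{i-1}$ and $V(H)\setminus Y_i$ both have measure at most $1/2$. Add to $Z$ the edge $s$ and the edges of $N$ leaving $Y_{i-1}$ or $Y_i$. Now $|Z|\le32$. By (O), every remaining strong component within $K$ lies in $Y_{i-1}$, in $V(H)\setminus Y_i$, or in $V(K_i)$.

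Only the last case needs attention. All $N_0$-alternating cycles of $H-s$ are good, since all perfect matchings of $G-s$ are positive. By (M1), $\eta$ equals 1 on every cycle of $(H-s)[V(K_i)]$. So the $N$-alternating cycles of this graph are good and contain no edge of $S$. Each remaining edge of $S$ in $V(K_i)$ is therefore a strong component by itself. Thus $Z$ has the desired property.

We have $\mu(Z)\le1/10$. Order the strong components of $D(G,N)-Z$ in reverse topological order. Let $N_1$ be the union of the shortest prefix of measure at least $1/5$, and let $N_2$ be the union of the rest. Then $\mu(N_1)\le7/10$, so $\mu(N_2)\ge1/5$. No edge joins a black end of $N_1$ to a white end of $N_2$. Put
$$V_1=\{v:v^+\in V(N_1)\},\qquad V_2=\{v:v^-\in V(N_2)\}.$$
These sets are disjoint, and $D$ has no arc from $V_1$ to $V_2$. Exactly $|Z|$ vertices lie outside both sets. After deleting them, each strong component lies in $V_1$ or in $V_2$. In the first case it misses the heads of all arcs in $S\cap N_2$. In the second it misses the tails of all arcs in $S\cap N_1$. ∎

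### 4.3 Shortening an Even Cycle

*Proof of Lemma 2.* We construct a well-connected set $V_1$ that uses little of $C$ outside $U$. We then show that adding a small further part of $C$ suffices to create an even cycle.

Let $\kappa\ge12$ be a sufficiently large integer, and put
$$b=\kappa^2,\qquad m=b^3,\qquad L=b+2+20m.$$
In this proof, the constants in $O(\cdot)$ do not depend on $\kappa$.

*Connecting the cycle.* Call the first $b+2$ atoms the *blocks* $H_0,\dots,H_{b+1}$, and let $H$ be the subpath they form. Group the other atoms into *stretches* $T_1,\dots,T_m$ of twenty consecutive atoms. Each block and each stretch has measure at most $2/m$. Distribute the stretches among $H_1,\dots,H_b$, assigning $b^2$ to each block.

Choose the following paths in $D[U]$, called *connectors*.

- For all $g,h\in\{1,\dots,b\}$ with $g+1\ne h-1$, choose 33 disjoint paths from $H_{g+1}$ to $H_{h-1}$. We call them *links*.
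- For each $h$, choose disjoint paths $P_i$ from $H_h$ to the first atom of $T_i$, one for each stretch $T_i$ assigned to $H_h$. Likewise choose disjoint paths $Q_i$ from the second atom of $T_i$ to $H_h$.

The paths of the second kind exist by Menger's theorem. To see this, attach a new terminal to each of the $b^2$ atoms concerned. A set of fewer than $b^2$ vertices misses some terminal and one of the $L$ paths for its atom. Each vertex lies on at most $b^2+2b$ connectors.

The *port* $R_i$ is the subpath of $T_i$ from the end of $P_i$ to the start of $Q_i$. The ports have total measure at most $4m/L\le1/5$.

In the union of $H$, the ports and the connectors, one strong component contains $H_1,\dots,H_b$, all ports and all connectors. Let $V_0$ be its vertex set.

An *ear* is a component of $C-V_0$. Its *ends* are its predecessor and its successor on $C$, which lie in $V_0$. The set $V_0$ meets every block and every stretch. So an ear and its ends lie within two consecutive members of the cyclic sequence of blocks and stretches. In particular, each ear has measure at most $4/m$.

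Let $\omega(v)$ be the total measure of the ears with end $v$. Then $\omega(V_0)\le2$, and each block or stretch has $\omega$-weight at most $12/m$.

*Anchoring the connectors.* For every vertex $v$ of $T_2\cup\dots\cup T_{m-1}$ that lies on a connector, charge $\omega(v)$ to one connector containing it. Cut each connector into consecutive *pieces* of charge between $\kappa/m$ and $2\kappa/m$, called *full*, and possibly one last piece of smaller charge.

There are at most $2m/\kappa$ full pieces. Since $\kappa\ge12$, any $j$ of them meet at least $j$ of the stretches $T_2,\dots,T_{m-1}$. By Hall's theorem we can select distinct such stretches, one for each full piece and meeting that piece.

Obtain $V_1$ from $V_0$ by adding, for every selected $T_i$, the subpath of $C$ from $R_{i-1}$ to $R_{i+1}$. Then $D[V_1]$ is strongly connected, the components of $C-V_1$ are ears, and
$$\mu(V_1\setminus U)\le1/5+O(1/\kappa).\tag{1}$$

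*The new cycle.* Start with $D[V_1]\cup C$. Delete ears outside $V_1$, one at a time, as long as an even cycle survives. Let $S$ be the set of remaining ears outside $V_1$, and let $C'$ be a surviving even cycle. Every surviving even cycle traverses all ears of $S$. The whole construction takes polynomial time. By (1), it suffices to prove $\mu(S)=O(1/\kappa)$.

We may assume $\mu(S)\ge1280/m$. Replace each ear in $S$ by an arc between its ends, of the corresponding length. Lemma 7 applies to the normalized measure on $S$. It gives $Z\subseteq V_1$ with $|Z|\le32$ such that every strong component $\Gamma$ of $D[V_1]-Z$ misses an end of ears of total measure at least $\mu(S)/5$. Thus
$$\omega(V_0\setminus\Gamma)\ge\mu(S)/5.\tag{2}$$
We exhibit a component for which the left side is $O(1/\kappa)$.

Call $H_h$, for $1\le h\le b$, *safe* if $H_{h-1}$, $H_h$ and $H_{h+1}$ avoid $Z$. At most 96 of these blocks are unsafe. Each family of 33 links contains a link avoiding $Z$. Hence all safe blocks lie in one strong component $\Gamma$ of $D[V_1]-Z$.

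Call a stretch index $i$ *safe* if the block of $T_i$ is safe and $P_i$, $T_i$ and $Q_i$ avoid $Z$. Only $O(b^2)$ indices are unsafe. For safe $i$, the paths $P_i$, $R_i$ and $Q_i$ lie in $\Gamma$. As there are $O(b^2)$ links, only $O(b^2)$ connectors are not contained in $\Gamma$.

Call a full piece *anchored* if it avoids $Z$ and its selected stretch $T_i$ has $i-1$, $i$ and $i+1$ safe. In that case $T_i\subseteq\Gamma$, so the piece meets $\Gamma$. The selected stretches are distinct, and each vertex of $Z$ lies on $O(b^2)$ connectors. So only $O(b^2)$ full pieces are not anchored.

If three consecutive pieces of a connector are anchored, the middle one lies in $\Gamma$. It follows that only $O(b^2)$ pieces are not contained in $\Gamma$.

Every vertex outside $\Gamma$ with positive $\omega$-weight lies in $H\cup T_1\cup T_m$, lies in an unsafe stretch, or is charged to one of these pieces. Therefore
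$$\omega(V_0\setminus\Gamma)=O(b/m)+O(b^2/m)+O(b^2\kappa/m)=O(1/\kappa).$$
By (1) and (2), $\mu(V(C')\setminus U)\le1/5+O(1/\kappa)$. This is at most $1/2$ for sufficiently large $\kappa$. ∎

This completes the proofs of Theorems 1 and 2.

## 5 Hardness Results

Two standard constructions limit further improvements. First, by Example 1, listing the complete extensions can require $3^k$ steps. So the dependence $2^{O(k)}$ in Theorem 1 is optimal for this task.

Second, consider the usual translation of a CNF formula $\varphi$ with $v$ variables [Dimopoulos and Torres, 1996]. Complementary literals attack each other, each literal attacks the clauses containing it, and each clause attacks an argument for $\varphi$. Under each of the five semantics, this argument is credulously accepted exactly when $\varphi$ is satisfiable. The positive literals form a backdoor of size $v$. An algorithm for $\mathrm{CA}_\sigma$ with running time $2^{o(k)}n^{O(1)}$ would therefore decide CNF satisfiability in time $2^{o(v)}|\varphi|^{O(1)}$.

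## 6 Conclusion

We have shown that the noeven fragment admits an augmentation at single-exponential cost, as the smaller acyclic fragment does. The reason is that the cost of evaluation is controlled by the depth of a ranking and by the distance itself, and a ranking of depth linear in the distance can be found in single-exponential time.

Our proof does not give a backdoor of linear size, and the base of the exponential is far from the value 3 obtained when a smallest backdoor is supplied. Improving either of these is a natural next step.
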